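# Distributed Linear Bandits with Noisy Delayed Contexts Need Communication Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents that play a $d$-dimensional linear bandit for $T$ rounds, with one common random context per round. They act on a forecast and measure the context afterwards. For exact measurements, Lin and Moothedath give a protocol whose message count does not grow with $T$. We prove that such a guarantee cannot be extended to noisy measurements. Suppose that each agent measures the context with independent Gaussian noise of level $\tau\le1$, and that the features are $\beta$-Hölder. For $T$ and $B$ above polynomial thresholds in $M$ and $d$, the minimax regret with $B$ bits of communication is, up to logarithmic factors,

$$\sqrt{dMT}+\frac{\tau^{\beta}M\sqrt{dT}}{\min\{M,\,1+B/T\}^{\min\{\beta,1\}/2}}.$$

In particular, for Lipschitz features, unit noise and large $M$, regret $O(\sqrt{dMT})$ requires $\Omega(MT)$ bits, even with two actions and $d=2$. Sharing every observation immediately is then optimal up to logarithmic factors.

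## I. Introduction

Many decisions are made from a forecast. Farms choose a treatment before the weather is known, and generators commit output before demand is realized. Kirschner and Krause [2] model such problems as bandits with context distributions. Lin and Moothedath [1] study a team of $M$ agents that face the same context and observe it after acting. They report regret $O(d\sqrt{MT}\log^2T)$ with $O(M^{1.5}d^3)$ transmitted numbers. Immediate sharing of all observations needs order $MT$ messages, so the saving is large.

The motivation in [1] is that the context can be *estimated* after the decision, but the analysis gives every agent its exact value. We ask how far the result extends when each agent has its own noisy estimate.

Averaging the agents' rewards removes their private noise, but it leaves the fluctuation caused by the common context. To benefit from collaboration, the team must subtract this fluctuation. Pooling all measurements allows this, at a cost of $M$ messages per round. Since only a few sums over time are needed, one might expect a few accumulated statistics per agent to suffice. We show that they do not, however much interaction is allowed.

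Our results are the following.

- We prove a regret lower bound for every communication budget (Theorem 1). To our knowledge, it gives the first communication lower bound linear in $T$ for cooperative stochastic linear bandits with a common parameter.
- We give a protocol that matches it in $M,T,d,B$ and $\tau$, up to logarithmic factors and start-up costs (Theorem 7).
- For $\beta\ge1$, the two bounds locate a threshold at $\tau^{2\beta}M\approx1$, up to logarithmic factors. Below it, near-optimal regret needs communication only polylogarithmic in $T$. Above it, the cost is $\tilde\Theta(\tau^{2\beta}MT)$ bits.

Section II defines the model and Section III reviews earlier work. Section IV proves the lower bound, Section V gives the protocol, and Section VI concludes.

## II. Problem Setting and Notations

### A. Notations

We write $[N]=\{1,\dots,N\}$, $\|z\|$ for the Euclidean norm, and $\|z\|_V^2=z^\top Vz$. Entropy $H$, mutual information $I$ and relative entropy $D$ are in nats. The symbols $C$, $\lesssim$ and $\gtrsim$ involve constants that depend only on the smoothness $\beta>0$ and the context dimension $p$. Throughout,

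$$\alpha=\min\{\beta,1\},\qquad q=\lceil\beta\rceil,\qquad L=\log(edKMT),\qquad k=\min\{M,1+B/T\}.$$

### B. Problem Setting: Noisy Delayed Context Observation

The action set $\mathcal X$ has $K\ge2$ elements. The environment fixes in advance an unknown $\theta^\star\in\mathbb R^d$, distributions $\mu_t$ on $[-1,1]^p$, and feature maps $\phi_t:\mathcal X\times\mathbb R^p\to\mathbb R^d$. The index $t$ on the features represents any part of the context that is forecast exactly. Round $t$ has four steps.

1. The pair $(\mu_t,\phi_t)$ is announced to the agents and to a server.
2. The agents communicate with the server.
3. Each agent $i$ chooses $x_{t,i}$. One context $c_t\sim\mu_t$ is drawn, independently of everything before.
4. Agent $i$ privately observes
$$y_{t,i}=\langle\theta^\star,\phi_t(x_{t,i},c_t)\rangle+\eta_{t,i},\qquad z_{t,i}=c_t+\tau\xi_{t,i}.$$

All $\eta_{t,i}\in\mathbb R$ and $\xi_{t,i}\in\mathbb R^p$ are independent standard Gaussians, and $0<\tau\le1$. Setting $\tau=0$ gives the observation model of [1].

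**Assumption 1.** $\|\theta^\star\|\le1$, and $\langle\theta^\star,\phi_t(x,c)\rangle\in[0,1]$ for all $t,x,c$.

**Assumption 2.** The map $\phi_t(x,\cdot)$ and its partial derivatives of order at most $q-1$ have norm at most $1$. Those of order $q-1$ are Hölder with exponent $\beta-q+1$ and constant $1$.

Let $\psi_t(x)=\mathbb E_{c\sim\mu_t}\phi_t(x,c)$. As in [1], [2], the benchmark is the best action given the forecast. The expected regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^M\Big(\max_x\langle\theta^\star,\psi_t(x)\rangle-\langle\theta^\star,\psi_t(x_{t,i})\rangle\Big).$$

We measure communication in bits, because one exact real number can encode an entire data set. In step 2, each agent first sends a one-bit request or stays silent. The server then repeatedly picks an agent, sends it one bit and receives one bit in reply. It chooses these exchanges adaptively, up to any finite limit per round. Longer messages fit this format with constant-factor overhead.

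As in [1], [3], traffic is summed over all links. Silence, the round number and shared randomness are free. Let $\mathcal R^\star(B)$ be the minimax regret over protocols whose expected cost is at most $B$ bits on every instance.

## III. Related Work

Wang et al. [3] introduced the synchronization scheme used in [1] and proved an $\Omega(M)$ communication lower bound. Amani et al. [4] proved that $\Omega(dM)$ bits are needed with stochastic contexts, and nearly matched this bound. Salgia and Zhao [5] obtained tight bit costs, logarithmic in $T$, for a fixed action set. In these models the agents' samples are independent given the parameter and the actions. Hanna et al. [6] compress contexts that an agent observes exactly, and [7] treats hidden contexts that differ across agents. None of these works covers noisy measurements of a common context.

The closest technical work is that of Hadar, Liu, Polyanskiy and Shayevitz [8]. They show that $b$ bits of interaction give two parties $O(b)$ Fisher information about the correlation of binary or Gaussian pairs. Our Lemma 3 adapts their argument, including their use of common randomness, to general perturbations that preserve both marginals. Its ingredients are the symmetric data-processing method of [9], the embedding of [10], and a contraction estimate as in [11].

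It is classical in multiterminal statistics that low-rate messages mainly convey marginal information; see [12]. Fisher information bounds for independent samples appear in [13]. Our measurement model is that of the CEO problem [14], where the server reconstructs the whole hidden sequence. In our hard instance it needs only $d-1$ signs. Moment matching for Gaussian mixtures is also a standard tool [15]. The new step here is a construction that turns a shift in mean reward into $M$ separate correlation problems, one on each link.

Our protocol combines layered elimination [16], [17], the sample weights of [18], determinant doubling [19], and iterated bias correction [20]. Layered elimination was previously used for federated bandits in [21].

## IV. Lower Bound for Noisy Context Observation

### A. Main Result

**Theorem 1.** For all $M\ge1$, $d\ge2$, $T\ge d^2$ and $B\ge0$,

$$\mathcal R^\star(B)\gtrsim\sqrt{dMT}+\frac{\tau^\beta M\sqrt{dT}}{k^{\alpha/2}\,\log^{5\beta/2}(eM/k)}.$$

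The proof is in Section IV-C.

**Corollary 2.** Let $\beta\ge1$ and $A\ge1$. Under the conditions of Theorem 1, a protocol with regret at most $A\sqrt{dMT}$ on every instance satisfies

$$T+B\gtrsim\frac{\tau^{2\beta}MT}{A^2\log^{5\beta}(eA/\tau^\beta)}.$$

*Proof.* For $x=M/k$, Theorem 1 gives $x/\log^{5\beta}(ex)\lesssim(A/\tau^\beta)^2$. Hence $x\lesssim(A/\tau^\beta)^2\log^{5\beta}(eA/\tau^\beta)$. Now use $k\le1+B/T$. ∎

For constant $A$ and $\tau$ and large $M$, this gives $B=\Omega(MT)$ with no logarithmic loss. Even the weaker regret target in [1], which corresponds to $A=O(\sqrt d\log^2T)$, forces $T+B=\tilde\Omega(\tau^{2\beta}MT/d)$.

### B. Information Inequalities

The first lemma says that a perturbation invisible in both marginals yields only a bounded amount of Fisher information per bit.

**Lemma 3.** Let $(X_t,Y_t)$, $t\in[N]$, be independent pairs with laws $P_t$. Let $Q_t\le C_0P_t$ be product probability measures. Suppose that $|h_t|\le\bar h$, and that integrating $h_t$ in either variable against the corresponding marginal of $Q_t$ gives zero. Alice holds $X$ and Bob holds $Y$. They run a finite protocol with private randomness and transcript $\Pi$. Then $S=\sum_t\big(h_t\frac{dQ_t}{dP_t}\big)(X_t,Y_t)$ satisfies

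$$\mathbb E\big[\mathbb E[S\mid X,\Pi]^2\big]\lesssim C_0^2\,\bar h^2H(\Pi).$$

*Proof.* First suppose that $P_t=Q_t$. For small $\epsilon>0$, run the protocol under $P^\epsilon=\prod_t(1+\epsilon h_t)Q_t$. This law gives $X$ and $Y$ the same marginals as $Q=\prod_tQ_t$. Information quantities in Steps 1–3 refer to $P^\epsilon$.

*Step 1: reduction to single coordinates.* Under $Q$, the inputs are independent given $\Pi$. The chain rule therefore gives

$$I(X;Y)=D(P^\epsilon_{XY\Pi}\|Q_{XY\Pi})\ge D(P^\epsilon_{X\Pi}\|Q_{X\Pi})+I(X;Y\mid\Pi).$$

Put $O_t=(X_{<t},Y_{>t})$. We have $I(X;Y)=\sum_tI(X_t;Y_t\mid O_t)$, and

$$I(X;Y\mid\Pi)=\sum_tI(X_t;Y\mid\Pi,X_{<t})\ge\sum_tI(X_t;Y_t\mid\Pi,O_t).$$

Hence

$$D(P^\epsilon_{X\Pi}\|Q_{X\Pi})\le\sum_t\big[I(X_t;Y_t\mid O_t)-I(X_t;Y_t\mid\Pi,O_t)\big].\tag{1}$$

*Step 2: one message.* Given $O_t$, Alice can sample $X_{>t}$ privately and Bob can sample $Y_{<t}$ privately. Thus $\Pi$ is the transcript of a protocol on $(X_t,Y_t)$. Condition also on a partial transcript. The pair then has density $(1+\epsilon h_t(x,y))f_1(x)f_2(y)$ with respect to $Q_t$, for some $f_1,f_2$.

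Consequently, all laws of $Y_t$ given $X_t=x$ have density $1+O(\epsilon\bar h)$ with respect to one probability measure. Two input laws $\pi,\pi'$ for this channel give output laws whose $\chi^2$-divergence is at most $C\epsilon^2\bar h^2\|\pi-\pi'\|_1^2$. By $D\le\chi^2$ and Pinsker's inequality, the channel contracts relative entropy by a factor $\kappa=C\epsilon^2\bar h^2$. Take $\epsilon$ small enough that $\kappa\le1/2$.

Suppose that Alice sends the next message $V$. Then $V-X_t-Y_t$ is a Markov chain, so $I(V;Y_t)\le\kappa I(V;X_t)$. Also $I(V;X_t\mid Y_t)=I(V;X_t)-I(V;Y_t)$. It follows that

$$I(X_t;Y_t)-I(X_t;Y_t\mid V)=I(V;Y_t)\le2\kappa I(V;X_t\mid Y_t).$$

Bob's messages are symmetric. Summing over messages bounds the $t$-th term of (1) by

$$2\kappa\big[I(\Pi;X_t\mid Y_t,O_t)+I(\Pi;Y_t\mid X_t,O_t)\big].$$

*Step 3: summation.* Given $(Y_t,O_t)$, the variable $X_t$ is independent of $Y_{<t}$. Hence $I(\Pi;X_t\mid Y_t,O_t)\le I(\Pi;X_t\mid X_{<t},Y)$, and these terms sum to $I(\Pi;X\mid Y)\le H(\Pi)$. The other terms are symmetric, so (1) is at most $4\kappa H(\Pi)$.

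The density of $P^\epsilon_{X\Pi}$ with respect to $Q_{X\Pi}$ is $1+\epsilon\,\mathbb E_Q[S\mid X,\Pi]+O(\epsilon^2)$, uniformly. The left side of (1) is therefore $\frac{\epsilon^2}2\mathbb E_Q[\mathbb E_Q[S\mid X,\Pi]^2]+o(\epsilon^2)$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ proves the case $P_t=Q_t$.

*Step 4: general $P_t$.* Generate each pair from a mixture in which $Q_t$ has weight $1/C_0$. Let $\mathcal I$ be the set of indices drawn from this component. Let $\Xi$ consist of $\mathcal I$ and all pairs outside $\mathcal I$. Then $S'=C_0\sum_{t\in\mathcal I}h_t(X_t,Y_t)$ satisfies $\mathbb E[S'\mid X,Y,\Pi]=S$. Jensen's inequality and the product case, applied given $\Xi$, yield

$$\mathbb E\big[\mathbb E[S\mid X,\Pi]^2\big]\le\mathbb E\big[\mathbb E[S'\mid X,\Pi,\Xi]^2\big]\lesssim C_0^2\bar h^2H(\Pi\mid\Xi)\le C_0^2\bar h^2H(\Pi).\qquad∎$$

Next we describe features whose value is almost invisible in a single measurement.

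**Definition.** A *fold* with parameters $n\ge2$ and $u,v,a\in(0,1]$ consists of smooth branches $b_1,\dots,b_n:[-\frac12,\frac12]\to[-u,u]$ with $|b_j'|\le v$, and a function $F:\mathbb R\to\mathbb R$, such that:

- **(F1)** $F(\tau b_j(r))=ar$ for all $j$ and $r$.
- **(F2)** $\sum_jb_j(r)^l$ does not depend on $r$, for $l=1,\dots,n-1$.
- **(F3)** $4F$ satisfies the bounds of Assumption 2.

**Lemma 4.** Take a fold, a number $\lambda\ge1$ with $u\le1/(3\sqrt\lambda)$, and a value of $r$. Under $P$, let $J$ be uniform on $[n]$ and let $Z\sim\mathcal N(b_J(r),1)$ given $J$. Let $s(j,z)=b_j'(r)(z-b_j(r))$ be the score for $r$. There are $Q$ and $h$ as in Lemma 3, with $C_0=2e^2$ and $\bar h\lesssim v\sqrt\lambda$, such that $s^\circ=h\,dQ/dP$ satisfies

$$\mathbb E(s-s^\circ)^2\lesssim v^2\big(e^{-\lambda}+u^{2n-2}\big).$$

*Proof.* Let $\gamma=\mathcal N(0,1)$ and $E=\{|z|\le3\sqrt\lambda\}$, so that $\gamma(E)\ge1/2$. The likelihood ratio $\Lambda_j(z)=e^{b_jz-b_j^2/2}$ lies in $[e^{-2},e]$ on $E$. Hence $Q=\mathrm{Unif}[n]\otimes\gamma(\cdot\mid E)$ satisfies $Q\le2e^2P$.

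Put $\dot\Lambda_j=\partial_r\Lambda_j=s(j,\cdot)\Lambda_j$ and $\dot\Lambda=\frac1n\sum_j\dot\Lambda_j$. We have $\Lambda_j=\sum_lb_j^l\mathrm{He}_l/l!$, where the Hermite polynomials are orthogonal under $\gamma$ with squared norms $l!$. By (F2), the terms with $l<n$ vanish from $\dot\Lambda$. Therefore

$$\mathbb E_\gamma\dot\Lambda^2\le v^2\sum_{l\ge n}\frac{l^2u^{2l-2}}{l!}\lesssim v^2u^{2n-2}.\tag{2}$$

For a standard Gaussian $\xi$, we also have

$$\mathbb E[s^2\mathbf 1_{E^c}\mid J=j]\le v^2\,\mathbb E\big[\xi^2\mathbf 1\{|\xi|>2\sqrt\lambda\}\big]\lesssim v^2e^{-\lambda}.\tag{3}$$

Define $\kappa_j=\mathbb E_\gamma[\dot\Lambda_j-\dot\Lambda\mid E]$ and

$$h(j,\cdot)=\gamma(E)\,\mathbf 1_E\,(\dot\Lambda_j-\dot\Lambda-\kappa_j).$$

This function is centered in both variables under $Q$, and $|h|\lesssim v\sqrt\lambda$. Since $\mathbb E_\gamma[\dot\Lambda_j\mathbf 1_E]=-\mathbb E[s\mathbf 1_{E^c}\mid J=j]$, (2) and (3) give $\kappa_j^2\lesssim v^2(e^{-\lambda}+u^{2n-2})$. Finally,

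$$s-s^\circ=s\mathbf 1_{E^c}+\mathbf 1_E(\dot\Lambda+\kappa_j)/\Lambda_j.$$

The claim follows from (2), (3) and the bound $\Lambda_j\ge e^{-2}$ on $E$. ∎

### C. Regret Analysis

**Proposition 5.** Take a fold and $\lambda$ as in Lemma 4. If $d\ge2$ and $T\ge d^2$, then

$$\mathcal R^\star(B)\gtrsim\frac{aM\sqrt{dT}}{\sqrt\Gamma},\qquad\Gamma=1+v^2\min\Big\{M,\ \frac{\lambda^2B}T+M\big(e^{-\lambda}+u^{2n-2}\big)\Big\}.$$

*Proof.* We use only the first coordinate of the context and set the others to zero. Their measurements are then just private randomness.

*Step 1: the instances.* Form $d-1$ consecutive blocks of length $N=\lfloor T/(d-1)\rfloor\ge d$. They cover at least $T/2$ rounds. Let $e_0,\dots,e_{d-1}$ be the standard basis. In block $m$, set

$$\phi_t(0,c)=\tfrac12e_0,\qquad\phi_t(1,c)=\big(\tfrac12+F(c)\big)e_0+\tfrac12e_m.$$

Any further action, and every action after the last block, has feature $e_0/2$.

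The context is $c_t=\tau b_{J_t}(r_t)$. Here $J_t$ is uniform on $[n]$, and $r_t$ independently has density $f(r)=2\cos^2(\pi r)$ on $[-\frac12,\frac12]$. Let

$$\theta^\star=\tfrac12e_0+a\sum_{m=1}^{d-1}\vartheta_me_m,$$

where the $\vartheta_m$ are independent and uniform on $[-\Delta,\Delta]$. We will choose $\Delta\le(32N)^{-1/2}$, so Assumptions 1 and 2 hold. By (F1), the rewards in block $m$ are

$$y_{t,i}=\tfrac14+\tfrac a2\,w_t\,\mathbf 1\{x_{t,i}=1\}+\eta_{t,i},\qquad w_t=r_t+\vartheta_m.\tag{4}$$

Since $\mathbb Er_t=0$, the sign of $\vartheta_m$ determines the best action, and the gap is $a|\vartheta_m|/2$.

*Step 2: the score.* Fix a block $m$ and condition on $\vartheta_m=\vartheta$. Let $W$ consist of the block's variables $w_t$ and $\eta_{t,i}$, the other coordinates of $\theta^\star$, all earlier data, and all random seeds. Within the block, write $J=(J_t)_t$ and $Z_i=(z_{t,i}/\tau)_t$.

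The dependence of the law of $(W,J,Z_1,\dots,Z_M)$ on $\vartheta$ lies entirely in the density factor

$$\prod_t\Big[f(w_t-\vartheta)\prod_i\exp\Big(-\tfrac12\big(Z_{t,i}-b_{J_t}(w_t-\vartheta)\big)^2\Big)\Big].$$

This factor is continuously differentiable in $\vartheta$, because $f$ and $f'$ vanish at $\pm\frac12$. Its derivative has an integrable envelope. The score is $S=S_0+\sum_iS_i$, where

$$S_0=-\sum_t\frac{f'(r_t)}{f(r_t)},\qquad S_i=-\sum_tb_{J_t}'(r_t)\big(Z_{t,i}-b_{J_t}(r_t)\big).$$

We have $\mathbb ES_0^2=4\pi^2N$ and $\mathbb ES_i^2\le v^2N$.

*Step 3: separating the links.* Let $\Pi_i$ be the record of link $i$ during the block, including round boundaries, and let $\Pi=(\Pi_i)_i$. Given $W$, equation (4) determines each reward from the action. So the protocol is a deterministic protocol with private inputs $Z_1,\dots,Z_M$.

Each possible value of $\Pi$ therefore corresponds to a product set of inputs, whose $i$-th factor depends only on $W$ and $\Pi_i$. The $Z_i$ are independent given $(W,J)$, so they remain independent given $(W,J,\Pi)$. It follows that

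$$U_i:=\mathbb E[S_i\mid W,J,\Pi]=\mathbb E[S_i\mid W,J,\Pi_i],\qquad\mathbb E[U_iU_{i'}]=\mathbb E[S_iS_{i'}]=0\quad(i\ne i').$$

For $t$ in the block, the action $x_{t,i}$ is a function of $(W,Z_i,\Pi_i)$. Moreover,

$$\mathbb E[S\mid W,J,\Pi,Z_i]=S_0+S_i+\sum_{i'\ne i}U_{i'}.$$

Differentiating under the integral and applying Cauchy–Schwarz gives

$$\Big|\frac d{d\vartheta}\,\mathbb P(x_{t,i}=1\mid\vartheta_m=\vartheta)\Big|^2\le I_m(\vartheta):=C\Big(N+\sum_{i'}\mathbb EU_{i'}^2\Big).\tag{5}$$

*Step 4: one link.* Let $B_{m,i}(\vartheta)$ be the expected number of bits on link $i$ during the block. The record of one round is a binary string $\sigma$, whose length is odd exactly when a request was sent. Gibbs' inequality, with weights $e^{-(2\lambda+1)|\sigma|}$, gives

$$H(\sigma)\le(2\lambda+1)\,\mathbb E|\sigma|+\log\sum_{l\ge0}e^{-2\lambda l}\le3\lambda\,\mathbb E|\sigma|+2e^{-2\lambda}.$$

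Thus $H(\Pi_i\mid W)\le3\lambda B_{m,i}(\vartheta)+2Ne^{-2\lambda}$. This accounts for information conveyed by silence.

Given $W$ and $\vartheta$, all $r_t$ are fixed. Let Bob hold $Z_i$. Let Alice hold $J$, privately sample the other agents' measurements, and simulate those agents and the server. Their transcript is $\Pi_i$.

Split each summand of $S_i$ by Lemma 4, and apply Lemma 3 to the parts $s^\circ$. The remainders $s-s^\circ$ are independent and centered given $W$, so their variances add. Using $\lambda e^{-2\lambda}\le e^{-\lambda}$, we obtain

$$\mathbb EU_i^2\lesssim v^2\Big(\lambda^2B_{m,i}(\vartheta)+N\big(e^{-\lambda}+u^{2n-2}\big)\Big).$$

We also have $\mathbb EU_i^2\le v^2N$. Averaging over the prior gives $\sum_{m,i}\mathbb EB_{m,i}(\vartheta_m)\le B$. Hence, for a constant $C_1\ge1$ that does not depend on $\Delta$,

$$\frac1{d-1}\sum_m\mathbb EI_m(\vartheta_m)\le C_1N\Gamma.$$

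*Step 5: testing.* Choose $\Delta=(32C_1N\Gamma)^{-1/2}$. At least half of the blocks satisfy $\mathbb EI_m(\vartheta_m)\le2C_1N\Gamma$. In such a block, (5) shows that the probabilities of $x_{t,i}=1$ under $\vartheta$ and $-\vartheta$ differ by at most

$$\int_{-\Delta}^{\Delta}\sqrt{I_m}\le2\Delta\sqrt{2C_1N\Gamma}=\tfrac12.$$

Given $|\vartheta_m|$, each action in the block is therefore suboptimal with probability at least $1/4$. These blocks contain at least $MT/4$ actions, and the mean gap is $a\Delta/4$. The Bayes regret is at least $MTa\Delta/64\gtrsim aM\sqrt{dT/\Gamma}$. ∎

*Proof of Theorem 1.* Let $n=\lambda=\lceil2+\log(M/k)\rceil$. Set $u=1/(3\sqrt n)$ if $\beta\ge1$, and $u=1/(3\sqrt{nk})$ if $\beta<1$. Define

$$b_j(r)=u\cos\frac{\arccos r+2\pi j}n.$$

Then $|b_j'|\le v:=2u/n$. A trigonometric polynomial of degree below $n$ has the same average over any $n$ equally spaced angles, which proves (F2). The Chebyshev polynomial $\mathsf T_n$ satisfies $\mathsf T_n(b_j(r)/u)=r$.

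Fix a smooth $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put

$$F(c)=a\,\mathsf T_n(x)\,\chi\big(n^2(|x|-1)\big),\qquad x=\frac c{u\tau}.$$

This gives (F1). On $|x|\le1+n^{-2}$ we have $|\mathsf T_n|\le\cosh\sqrt2$, so Markov's polynomial inequality gives $|\mathsf T_n^{(l)}|\lesssim n^{2l}$ there. With $\delta=u\tau/n^2$, it follows that $\|F^{(l)}\|_\infty\lesssim a\delta^{-l}$ for $l\le q$. Consequently,

$$|F^{(q-1)}(c)-F^{(q-1)}(c')|\lesssim a\delta^{1-q}\min\{1,|c-c'|/\delta\}\le a\delta^{-\beta}|c-c'|^{\beta-q+1}.$$

So (F3) holds with $a=\delta^\beta/C$.

Since $u^{2n-2}\le9^{1-n}\le e^{-n}\le k/M$, we have $\Gamma\lesssim1+u^2k$. For either choice of $u$,

$$a/\sqrt\Gamma\gtrsim\tau^\beta k^{-\alpha/2}n^{-5\beta/2}.$$

Proposition 5 now gives the second term of the theorem.

The first term is the usual centralized bound. Use the instances of Step 1 with $F=0$, $c_t=0$, and $a=1$ in $\theta^\star$. We may give the actions independent noises without changing the law of the observations. The $MN$ potential rewards of action 1 in a block have Fisher information $MN/4$, so (5) holds with $I_m=MN/4$. Step 5 with $\Gamma=M$ gives regret $\gtrsim\sqrt{dMT}$. ∎

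A linear communication cost already arises for a very simple feature.

**Corollary 6.** Let $\beta=\tau=1$, $d\ge2$ and $T\ge d^2$. Even when all features are affine functions of $\min\{|c|,1\}$, every protocol with budget $B$ has worst-case regret

$$\gtrsim\frac{M\sqrt{dT}}{\sqrt{\sqrt M+(B/T)\log^2(eM)}}.$$

*Proof.* Take $n=2$, $u=M^{-1/4}/3$, $b_{1,2}(r)=\pm u(1-r)/2$ and $F(c)=(u/2-\min\{|c|,1\})/4$. This is a fold with $v=u/2$ and $a=u/8$. Apply Proposition 5 with $\lambda=1+\frac12\log M\le\sqrt M$. ∎

## V. A Matching Distributed Protocol

### A. Proposed Algorithm and Guarantee

The protocol splits each feature into a part that every agent can estimate without bias and a small remainder. Only $k_0\in\{0,\dots,M\}$ agents report their measurements every round, and the server uses these reports for the remainder.

Let $\mathcal Df(c)=f(c)-\mathbb Ef(c+\tau\xi)$, where $\xi$ is standard Gaussian. Acting on the context variable, define

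$$g_t=\sum_{l=0}^{q-1}\mathcal D^l\phi_t,\qquad\rho_t=\mathcal D^q\phi_t,\qquad\hat\phi_t(x)=\frac1M\sum_ig_t(x,z_{t,i})+\rho_t(x,\hat c_t).$$

Here $\hat c_t$ is the mean of the $k_0$ reports, or $0$ if $k_0=0$. All agents play the same action $x_t$. Given the current pilot estimate $\tilde\theta$, the *corrected reward* is

$$\tilde y_t=\frac1M\sum_iy_{t,i}-\big\langle\tilde\theta,\ \hat\phi_t(x_t)-\mathbb E\hat\phi_t(x_t)\big\rangle.\tag{6}$$

The expectation is over the data of round $t$ and is determined by $(\mu_t,\phi_t)$. The corrected reward is a sum of one term known to each agent and one known to the server. Its weighted sums over time can therefore be accumulated locally.

The pilot is learned in occasional *calibration rounds*, in which all agents report. Let $\bar c_t$ be the mean of all $M$ rounded measurements, and let $\bar\phi_t(x)=\mathbb E[\phi_t(x,c_t)\mid\bar c_t]$. Every transmitted number is rounded to precision $\epsilon=(4dMT)^{-2/\alpha}$. Messages about round $t$ are sent at the start of round $t+1$. For a sufficiently large $C$, put

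$$\nu=M^{-1/2}+\tau^\beta(k_0+1)^{-\alpha/2},\qquad\delta_\ell=CL\big(\nu2^{-\ell}+4^{-\ell}\big).$$

**Algorithm 1: Layered elimination with corrected rewards**

Initialize $G=I$ and $\tilde\theta=0$. For $\ell=0,\dots,\ell^\star=\lceil\log_2T\rceil$, initialize $V_\ell=\bar V_\ell=I/M$, $\theta_\ell=0$ and $\mathcal T_\ell=\emptyset$. Break all ties by a fixed order. In round $t$:

1. **Calibration round.** If $\max_x\mathbb E\|\bar\phi_t(x)\|_{G^{-1}}^2>1/(dM)$:
   - The server announces a maximizer $x_t$. All agents play it and report $z_{t,i}$. Agent 1 also reports $y_{t,1}$.
   - The server adds $\bar\phi_t(x_t)\bar\phi_t(x_t)^\top$ to $G$. It computes $G^{-1}\sum_s\bar\phi_s(x_s)y_{s,1}$ over the calibration rounds, projects onto the unit ball in the norm $\|\cdot\|_G$, and sends the result to all agents as $\tilde\theta$.
2. **Ordinary round.** Otherwise set $\mathcal A=\mathcal X$. For $\ell=0,\dots,\ell^\star$:
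   - If some $x\in\mathcal A$ has $\|\psi_t(x)\|_{\bar V_\ell^{-1}}>2^{-\ell}$, choose $x_t=x$ and put $\omega_t=2^{-\ell}/\|\psi_t(x)\|_{\bar V_\ell^{-1}}$. Add $t$ to $\mathcal T_\ell$, add $\omega_t^2\psi_t(x)\psi_t(x)^\top$ to $V_\ell$, and leave the loop.
   - Otherwise delete every $x$ for which $\langle\theta_\ell,\psi_t(x)\rangle$ is more than $2\delta_\ell$ below its maximum over $\mathcal A$.

   If no action was chosen, take the first $x_t\in\mathcal A$. All agents play $x_t$, and agents $1,\dots,k_0$ report $z_{t,i}$.
3. **Synchronization.** If $\det V_\ell>2\det\bar V_\ell$ for some $\ell$, set $\bar V_\ell=V_\ell$. The server collects one $d$-vector from each agent and returns
$$\theta_\ell=\bar V_\ell^{-1}\sum_{s\in\mathcal T_\ell}\omega_s^2\psi_s(x_s)\tilde y_s.$$

Every party can compute the ordinary actions, the weights and the matrices $V_\ell$ without further messages.

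**Theorem 7.** If $B\ge CM^2d^3L^3$, then Algorithm 1 with $k_0=\min\{M,\lfloor B/(CTL)\rfloor\}$ sends at most $B$ bits in expectation and has regret

$$\mathcal R(T)\lesssim L^3\Big(\sqrt{dMT}+\frac{\tau^\beta M\sqrt{dT}}{k^{\alpha/2}}+M^2d^2\Big).$$

For $T\ge M^3d^3$, this matches Theorem 1 up to logarithmic factors.

### B. Regret Analysis

We use one known result and three lemmas.

**Proposition 8** ([19, Theorem 2 and Lemma 11]). Let $Y_s=\langle\theta^\star,X_s\rangle+e_s$ for $s\le T$, with $\|X_s\|\le1$ and $\|\theta^\star\|\le1$. Suppose that $e_s$ is $\sigma$-subgaussian given $X_s$ and the past. Put $G_t=I+\sum_{s\le t}X_sX_s^\top$. Then $\sum_s\|X_s\|^2_{G_{s-1}^{-1}}\le2d\log(1+T)$. With probability at least $1-\delta$, for all $t\le T$,

$$\Big\|G_t^{-1}\sum_{s\le t}X_sY_s-\theta^\star\Big\|_{G_t}\le1+\sigma\sqrt{d\log(1+T)+2\log(1/\delta)}.$$

**Lemma 9.** For every $t$ and $x$, we have $\|\hat\phi_t(x)\|\lesssim1$ and

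$$\mathbb E\|\hat\phi_t(x)-\phi_t(x,c_t)\|^2+\mathbb E\|\bar\phi_t(x)-\phi_t(x,c_t)\|^2\lesssim\nu^2.$$

*Proof.* We omit $t$ and $x$. The operator $\mathcal D$ commutes with derivatives, and it at most doubles supremum norms and Hölder constants. In particular, $g$ and $\rho$ are bounded by $C$.

If $f$ is Hölder with exponent $\gamma\le1$ and constant $1$, then $\|\mathcal Df\|_\infty\lesssim\tau^\gamma$. Induction on $q$ gives $\|\rho\|_\infty\lesssim\tau^\beta$. For $q\ge2$, it also gives $\|\nabla\mathcal D^{q-1}\phi\|_\infty\lesssim\tau^{\beta-1}$. So in all cases $\rho$ is $\alpha$-Hölder with constant $C\tau^{\beta-\alpha}$.

Telescoping gives $\mathbb E[g(z_i)\mid c]=\phi(c)-\rho(c)$. The average of the $g(z_i)$ has conditional variance $O(1/M)$. For $k_0\ge1$,

$$\mathbb E\|\rho(\hat c)-\rho(c)\|^2\lesssim\tau^{2\beta-2\alpha}\big(\tau/\sqrt{k_0}+\epsilon\big)^{2\alpha}\lesssim\nu^2.$$

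For $k_0=0$, use $\|\rho\|_\infty\lesssim\tau^\beta$ instead. This proves the bound for $\hat\phi$.

The conditional mean $\bar\phi$ has no larger mean squared error than $\phi(\bar c)$, whose error is $\lesssim(\tau/\sqrt M+\epsilon)^{2\alpha}\lesssim\nu^2$. ∎

**Lemma 10.** The expected number of calibration rounds is $O(Md^2L)$. There is an event of probability at least $1-1/(MT)$, determined by the calibration data, on which the following holds. In each ordinary round and for each fixed action $x_t=x$, the error $\tilde y_t-\langle\theta^\star,\psi_t(x)\rangle$ is the sum of an $\mathcal N(0,1/M)$ variable and a centered variable that is bounded by $C$ and has variance $O(L\nu^2)$.

*Proof.* Apply Proposition 8 with $X_s=\bar\phi_s(x_s)$ in calibration rounds and $X_s=0$ otherwise. Each calibration round adds more than $1/(dM)$, in conditional expectation, to a sum that never exceeds $2d\log(1+T)$. This proves the first claim.

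Given the past and $\bar c_s$, the regression noise is centered and $\sqrt2$-subgaussian. Rounding the rewards changes the estimate by at most $\epsilon\sqrt T\le1$ in the $G$-norm. Projection does not increase the distance to $\theta^\star$. So, with the stated probability, every pilot satisfies $\|\tilde\theta-\theta^\star\|_G^2\lesssim dL$ before its own rounding.

In an ordinary round the calibration test fails. Hence

$$\mathbb E\langle\theta^\star-\tilde\theta,\bar\phi_t(x)\rangle^2\lesssim\frac{dL}{dM}+d\epsilon^2\lesssim L\nu^2.$$

Write $\phi=\phi_t(x,c_t)$. By (6), the error equals $\frac1M\sum_i\eta_{t,i}+\zeta-\mathbb E\zeta$, where

$$\zeta=\langle\theta^\star-\tilde\theta,\bar\phi_t(x)\rangle+\langle\theta^\star-\tilde\theta,\phi-\bar\phi_t(x)\rangle+\langle\tilde\theta,\phi-\hat\phi_t(x)\rangle.$$

Since $\|\tilde\theta\|\le2$, Lemma 9 gives $|\zeta|\lesssim1$ and $\mathbb E\zeta^2\lesssim L\nu^2$. ∎

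**Lemma 11.** With probability at least $1-2/(MT)$, for every ordinary round $t$, layer $\ell$ and action $x$,

$$\|\psi_t(x)\|_{\bar V_\ell^{-1}}\le2^{-\ell}\quad\Longrightarrow\quad|\langle\theta_\ell-\theta^\star,\psi_t(x)\rangle|\le\delta_\ell.$$

*Proof.* Fix $\ell$. Reveal, in time order, the data of the calibration rounds and of the rounds in layers below $\ell$. Whether a round is of one of these types depends only on data already revealed. The same data determine $\mathcal T_\ell$, its actions, its weights, its synchronization times and all pilots. Conditionally on the revealed data, the rounds in $\mathcal T_\ell$ are therefore independent and keep their original laws.

Work on the event of Lemma 10. Let $\psi=\psi_t(x)$ satisfy the hypothesis. Summing over the rounds of $\mathcal T_\ell$ up to its last synchronization,

$$\langle\theta_\ell-\theta^\star,\psi\rangle=\sum_s\kappa_s\big(\tilde y_s-\langle\theta^\star,\psi_s(x_s)\rangle\big)-\frac1M\psi^\top\bar V_\ell^{-1}\theta^\star+e,$$

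where $\kappa_s=\omega_s^2\psi^\top\bar V_\ell^{-1}\psi_s(x_s)$. The rounding error satisfies $|e|\le(M+1)\sqrt d\,\epsilon\le4^{-\ell}$. The middle term has absolute value at most $2^{-\ell}M^{-1/2}$.

Since $\omega_s\le1$, we have $\sum_s\kappa_s^2\le4^{-\ell}$. Since $\bar V_\ell$ only increases, $\|\omega_s\psi_s(x_s)\|_{\bar V_\ell^{-1}}\le2^{-\ell}$, and so $|\kappa_s|\le4^{-\ell}$. Bernstein's inequality and the Gaussian tail bound control the sum by $O(L\nu2^{-\ell}+L4^{-\ell})$, with failure probability at most $e^{-4L}$. A union bound over $(t,\ell,x)$ completes the proof. ∎

*Proof of Theorem 7.* Before each update of layer $\ell$, we have $V_\ell\succeq\bar V_\ell$ and $\det V_\ell\le2\det\bar V_\ell$, so $V_\ell\preceq2\bar V_\ell$. The update therefore multiplies $\det V_\ell$ by at least $1+4^{-\ell}/2$. The total growth is at most $(1+MT)^d$. Hence

$$|\mathcal T_\ell|\lesssim\min\{T,\,4^\ell dL\}.$$

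On the event of Lemma 11, an optimal action is never deleted, and every action that survives layer $\ell$ has gap at most $4\delta_\ell$. Layer 0 costs each agent $O(dL)$. Each layer $\ell\ge1$ costs each agent at most

$$4\delta_{\ell-1}|\mathcal T_\ell|\lesssim L\big(\nu\sqrt{dTL}+dL\big).$$

Ordinary rounds assigned to no layer cost each agent at most $4T\delta_{\ell^\star}\lesssim L$. Adding the calibration rounds and the failure event gives

$$\mathcal R(T)\lesssim L^{5/2}M\nu\sqrt{dT}+M^2d^2L^3.$$

Our choice of $k_0$ satisfies $k_0+1\gtrsim k/L$. Thus $\nu\lesssim M^{-1/2}+\sqrt L\,\tau^\beta k^{-\alpha/2}$, which proves the regret bound.

**Communication:** The reporters send $O(k_0T)$ numbers. Each calibration round uses $O(Md)$ numbers, for an expected total of $O(M^2d^3L)$. Each layer synchronizes $O(dL)$ times, so all synchronizations use $O(Md^2L^2)$ numbers.

Let $\Xi$ be the largest absolute value among the Gaussian noise variables. Every transmitted number has magnitude at most $e^{CL}(1+\Xi)$, so a self-delimiting code represents it in $O(L+\log(1+\Xi))$ bits. At most $e^{CL}$ numbers are ever sent, so the event $\Xi>e^{C'L}$ contributes $O(1)$ expected bits for a large constant $C'$. The expected cost is therefore $O(k_0TL+M^2d^3L^3)$, which is at most $B$ when the constant in the theorem is large enough. ∎

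## VI. Conclusion

The horizon-independent communication cost in [1] depends on the agents observing the delayed context almost exactly. With independent measurement noise, we determined the trade-off between regret and communication up to logarithmic factors. Once the start-up cost is paid, further bits improve the worst-case regret by at most a logarithmic factor until the budget reaches order $T$. For Lipschitz features and constant noise, the centralized rate requires order $MT$ bits. For $\beta<1$ and constant noise, the rate $\sqrt{dMT}$ is unattainable for large $M$ at any budget.

Our upper bound assumes that the forecasts are fixed in advance, and we have not optimized its start-up terms $M^2d^2$ and $M^2d^3$. The trade-off for short horizons, for adaptively chosen forecasts, and for networks with a broadcast channel remains open.
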